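# The critical window for Pauli's problem at all rational angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreys and Jaming studied the fractional Fourier transforms $\mathcal F_\alpha$ at finitely many angles with rational cotangent. We consider all these angles at once, the transform with $\cot\alpha=p/q$ being observed on the window $|\xi|\le T/\sqrt{p^2+q^2}$. We show that every even, square-summable family of moduli on these windows is attained by an $L^2$ function if and only if $T<1/\sqrt{12}$. Every such family can be approximated in mean square if and only if $T\le1/\sqrt{12}$. The transforms of a nonzero $L^2$ function can vanish on all the windows if and only if $T<1/\sqrt{12}$.

This is done by linking the windows to the cusps of the modular group and to the powers of Dedekind's function $\eta$. We also find, up to constants depending on $T$, the least energy of a state whose transforms vanish on the windows with $p^2+q^2\le R^2$.

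**Keywords:** fractional Fourier transform; Pauli problem; Zak transform; Dedekind eta function; Bergman space.

## I. Introduction

Pauli's problem asks what the moduli of a function and of its Fourier transform say about the function. Its extension to several fractional Fourier transforms (FrFT) arises in optics and in quantum tomography [Ja]. One may ask whether the moduli determine the function, and also which moduli can occur. This paper is mainly about the second question.

Let $h_n$ be the normalized Hermite functions, with $h_0(x)=2^{1/4}e^{-\pi x^2}$. The FrFT is the unitary operator given by $\mathcal F_\alpha h_n=e^{-in\alpha}h_n$. For $0<\alpha<\pi$,
$$
\mathcal F_\alpha f(\xi)=c_\alpha e^{i\pi\xi^2\cot\alpha}\int_{\mathbb R}e^{i\pi x^2\cot\alpha-2i\pi x\xi/\sin\alpha}f(x)\,dx,\qquad |c_\alpha|=(\sin\alpha)^{-1/2}.
$$
The sign convention of [AJ] amounts to replacing $\alpha$ by $\pi-\alpha$, which affects none of our statements. If $Q,P$ are position and momentum, $|\mathcal F_\alpha\varphi|^2$ is the density of $Q\cos\alpha+P\sin\alpha$ in the state $\varphi$.

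Three angles never determine all pure states [CHST]. Extending a Zak transform construction of Janssen [Jn], Andreys and Jaming [AJ] proved the same for every finite set of angles with rational cotangents. Their proof produces functions whose transforms have gaps at all the chosen angles. They also showed that, for finitely many angles in $[0,\pi/2]$, arbitrary bounded moduli can be approximated uniformly on a window $[-T,T]$. Fang and Hou [FH] have since proved non-uniqueness for every finite set of angles. A dense set of angles, observed on the whole line, determines every state [KS].

We ask how far the restriction to finitely many angles can be lifted in the two constructions of [AJ]. Let $\mathcal Q$ be the set of $\alpha\in[0,\pi)$ such that
$$
r_\alpha e^{i\alpha}=p+iq\qquad\text{with }p,q\text{ coprime integers},\quad r_\alpha=\sqrt{p^2+q^2}.
$$
The set $\mathcal Q$ is dense and $\alpha\mapsto\mathcal F_\alpha\varphi$ is continuous. On a common window, the data at one angle are thus determined by the others, so the windows have to shrink. We take
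$$
I_\alpha=[-T/r_\alpha,\,T/r_\alpha],\qquad T>0 .
$$
This means observing each of the operators $pQ+qP$ on the same interval $[-T,T]$. It is also the scale of the gaps in [AJ], which have period $1/r_\alpha$.

Call a family $(f_\alpha)_{\alpha\in\mathcal Q}$ *admissible* if each $f_\alpha\in L^2(I_\alpha)$ is even and nonnegative, and $\sum_\alpha\|f_\alpha\|^2<\infty$. Evenness is forced: by Proposition II.5, every square-summable family that comes from an $L^2$ function is even.

**Pauli's Problem on the Rational Windows.** *Given an admissible family, is there $\varphi\in L^2(\mathbb R)$ such that $|\mathcal F_\alpha\varphi|=f_\alpha$ a.e. on $I_\alpha$ for every $\alpha\in\mathcal Q$?*

**Main Theorem.** *Let $T>0$ and $T_c=1/\sqrt{12}$.*

1. *There is a nonzero $\varphi\in L^2(\mathbb R)$ with $\mathcal F_\alpha\varphi=0$ a.e. on $I_\alpha$ for every $\alpha\in\mathcal Q$ if and only if $T<T_c$.*
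2. *The above problem has a solution for every admissible family if and only if $T<T_c$.*
3. *One has $\inf_{\varphi\in L^2}\sum_{\alpha\in\mathcal Q}\big\||\mathcal F_\alpha\varphi|-f_\alpha\big\|^2_{L^2(I_\alpha)}=0$ for every admissible family if and only if $T\le T_c$.*
4. *There is $C$ such that $\|\varphi\|^2\le C\sum_{\alpha\in\mathcal Q}\int_{I_\alpha}|\mathcal F_\alpha\varphi|^2$ for all $\varphi\in L^2(\mathbb R)$ if and only if $T>T_c$.*

The proof tests odd functions against complex Gaussians, as is done in Fourier interpolation [RV]. This turns them into holomorphic functions in a Bergman space on the upper half-plane. A gap at the angle $\alpha$ becomes exponential decay at the cusp $\cot\alpha$, and $\eta^{12T^2}$ has exactly this decay at every cusp. Dividing by it changes the Bergman weight from $y^{-1/2}$ to $y^{-1/2-6T^2}$, which is integrable at $0$ precisely when $T<T_c$.

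The closest earlier results on the holomorphic side concern points inside the half-plane. They are Seip's density theorems [Se] and Jones's determination of the Fuchsian orbits on which a nonzero Bergman function can vanish [Jo]. Jones already uses fractional powers of $\eta$ to build examples. His von Neumann dimension for our space is $1/24$, and a formal comparison with the dimension $T^2/2$ of the data predicts $T_c$. Decay at boundary points belongs to Korenblum's theory [Ko]. We use none of these theorems, but we borrow the $\bar\partial$ approach to sampling and interpolation from Berndtsson and Ortega-Cerdà [BO].

The constant $T_c$ is also visible with finitely many angles. Let $\mathcal Q_R=\{\alpha\in\mathcal Q:r_\alpha\le R\}$, which has about $R^2$ elements. Let $E_R(T)$ be the infimum of the energy $\|x\varphi\|^2+\|\xi\widehat\varphi\|^2$ over unit vectors such that $\mathcal F_\alpha\varphi=0$ on $I_\alpha$ for all $\alpha\in\mathcal Q_R$.

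**The Energy of Finitely Many Gaps.** *For $R\ge2$, with constants depending only on $T$,*
$$
E_R(T)\asymp\begin{cases}R^{1+12T^2}&\text{if }0<T<T_c,\\ R^2/\log R&\text{if }T=T_c,\\ R^2&\text{if }T>T_c.\end{cases}\tag{1}
$$

To compare this with [AJ], let the Zak transform of $\varphi$ be a smooth bump of radius $\delta$ centered at $(\frac12,\frac12)$. Since $q-p-pq$ is odd for coprime $p,q$, the oblique marginal formula of [AJ] gives $\mathcal F_\alpha\varphi(\xi)=0$ for $r_\alpha|\xi|<\frac12-r_\alpha\delta$. For $T<\frac12$, the choice $\delta=(\frac12-T)/R$ yields the required gaps with energy $\asymp R^2$. By (1), this construction has the optimal order when $T_c<T<\frac12$, and it can be improved when $T\le T_c$.

Section II establishes the link with the modular group, solves a linear version of the problem, and deduces the Main Theorem. Section III proves (1). The appendix contains a lattice point estimate used in both sections.

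## II. The main theorem

Unless stated otherwise, implied constants depend only on $T$. We write $\tau=u+iy$ for a point of the upper half-plane $\mathbb H$. Integrals over $\mathbb H$ are taken with respect to $du\,dy$ when no measure is shown.

### A. The Fractional Fourier Transform and the modular group

For odd $f\in L^2(\mathbb R)$, set
$$
G_f(\tau)=\int_{\mathbb R}f(x)\,x\,e^{i\pi\tau x^2}dx=\int_0^\infty f(\sqrt t)\,e^{i\pi\tau t}\,dt .
$$
Plancherel's theorem gives
$$
\int_{\mathbb R}|G_f(u+iy)|^2du=2\int_{\mathbb R}|f(x)|^2|x|\,e^{-2\pi x^2y}\,dx.\tag{2}
$$
Integrating in $y$, we get
$$
\int_{\mathbb H}|G_f|^2y^{-1/2}=\sqrt2\,\|f\|^2,\qquad \int_{-T}^T|f|^2\lesssim\int_{y>3}|G_f|^2y^{-1/2}.\tag{3}
$$
Conversely, every holomorphic $G$ with $\int_{\mathbb H}|G|^2y^{-1/2}<\infty$ is of the form $G_f$. This is the Paley–Wiener theorem for Bergman spaces [DGM].

Gaps are detected by the following classical fact.

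**Lemma II.1.** *Let $e^{-\pi t}g\in L^1(0,\infty)$ and $a>0$. Then $g=0$ a.e. on $(0,a^2)$ if and only if, for some $N$, $\int_0^\infty g(t)e^{-\pi yt}dt=O(y^Ne^{-\pi a^2y})$ as $y\to+\infty$.*

*Proof.* The condition is clearly necessary. If it holds, $E(z)=\int_0^{a^2}g(t)e^{\pi(a^2-t)z}dt$ is entire of exponential type, bounded for $\operatorname{Re}z\le0$, and of polynomial growth on the positive axis. The Phragmén–Lindelöf principle in the two remaining quadrants shows that $E$ is a polynomial. It tends to $0$ along the negative axis, so $E=0$. ∎

Let $\alpha\in\mathcal Q\setminus\{0\}$, so that $q>0$. Choose integers $p',q'$ with $pp'+qq'=1$ and define
$$
\gamma_\alpha\tau=\frac{p'\tau+q'}{p-q\tau},\qquad V_\alpha f(\xi)=q^{-1/2}\int_{\mathbb R}e^{i\pi(p'\xi^2-2x\xi+px^2)/q}f(x)\,dx .
$$
Let $\gamma_0$ and $V_0$ be the identity maps. Up to an even factor of modulus one, $V_\alpha f(\xi)$ equals $r_\alpha^{-1/2}\mathcal F_\alpha f(\xi/r_\alpha)$. So $V_\alpha$ is unitary, it preserves parity, and
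$$
M_\alpha(f):=\int_{I_\alpha}|\mathcal F_\alpha f|^2=\int_{-T}^T|V_\alpha f|^2 .
$$

**Proposition II.2.** *There is a holomorphic function $j_\alpha$ with $|j_\alpha(\tau)|=|p-q\tau|^{3/2}$ such that $G_{V_\alpha f}(\gamma_\alpha\tau)=j_\alpha(\tau)G_f(\tau)$ for every odd $f\in L^2(\mathbb R)$.*

*Proof.* We may assume that $\alpha\neq0$ and, by density, that $f$ is a Schwartz function. For $\sigma\in\mathbb H$,
$$
\int_{\mathbb R}\xi\, e^{i\pi\sigma\xi^2-2i\pi x\xi/q}\,d\xi=\frac{x}{q\sigma}(-i\sigma)^{-1/2}e^{-i\pi x^2/(q^2\sigma)}.
$$
Use Fubini's theorem and this formula with $\sigma=\gamma_\alpha\tau+p'/q=1/(q(p-q\tau))$. Since $p/q-1/(q^2\sigma)=\tau$, the result follows with $j_\alpha=(p-q\tau)\,(i(p-q\tau))^{1/2}$. ∎

For a smooth function $K$ on $\mathbb H$, define $K_\alpha$ by $K_\alpha(\gamma_\alpha\tau)=j_\alpha(\tau)K(\tau)$, and put
$$
d\mu_K=|K|^2y^{-1/2}\,du\,dy,\qquad d\mu'_K=|\bar\partial K|^2y^{3/2}\,du\,dy .
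$$
A change of variables shows that $\gamma_\alpha$ carries $\mu_K,\mu'_K$ to $\mu_{K_\alpha},\mu'_{K_\alpha}$. Let
$$
y_\alpha=\operatorname{Im}\gamma_\alpha\tau=\frac{y}{|p-q\tau|^2},\qquad Y=\max_{\alpha\in\mathcal Q}y_\alpha,\qquad D_\alpha=\{y_\alpha>1\}.
$$
The $D_\alpha$ are the Ford discs. They are pairwise disjoint and locally finite in $\mathbb H$. The function $Y$ is $SL_2(\mathbb Z)$-invariant, $Y\ge\sqrt3/2$, and $Y=y_\alpha$ on $D_\alpha$.

We also use the disc variable $w$, given by $\tau=i(1+w)/(1-w)$. With $\zeta_\alpha=e^{-2i\alpha}$,
$$
y_\alpha=\frac{1-|w|^2}{r_\alpha^2\,|\zeta_\alpha-w|^2}.\tag{4}
$$

Finally, let
$$
\Phi(\tau)=\eta(\tau)^{12T^2}=e^{i\pi T^2\tau}\prod_{n\ge1}(1-e^{2i\pi n\tau})^{12T^2},\qquad \omega=y^{3T^2}|\Phi|,\qquad s=\tfrac12+6T^2 .
$$
The function $\Phi$ is holomorphic and has no zeros. As $y^{1/4}|\eta|$ is $SL_2(\mathbb Z)$-invariant, so is $\omega$. The product formula on the standard fundamental domain then gives
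$$
\omega\asymp Y^{3T^2}e^{-\pi T^2Y}.\tag{5}
$$
In particular, $\omega$ is bounded on $\mathbb H$ and bounded below on $\{Y\le3\}$. If $K=\Phi H$, then
$$
|H|^2y^{-s}\,du\,dy=\omega^{-2}d\mu_K,\qquad |\bar\partial H|^2y^{2-s}\,du\,dy=\omega^{-2}d\mu'_K.\tag{6}
$$
Note that $s-1$ has the sign of $T-T_c$. The next lemma treats the three possible signs.

**Lemma II.3.**

(a) *Let $1<\beta\le2$. If $H$ is smooth and $\int|H|^2y^{-\beta}<\infty$, then*
$$
\int_{\mathbb H}|H|^2y^{-\beta}\le\frac{16}{(\beta-1)^2}\int_{\mathbb H}|\bar\partial H|^2y^{2-\beta}.\tag{7}
$$

(b) *Let $0\le\beta<1$. If $k$ is smooth and $\int|k|^2y^{2-\beta}<\infty$, then $\bar\partial H=k$ has a smooth solution satisfying (7).*

(c) *A holomorphic $H$ with $\int|H|^2y^{-1}Y^{-1/2}<\infty$ is zero. Moreover, $\bar\partial C_c^\infty(\mathbb H)$ is dense in $L^2(\mathbb H,\,yY^{1/2}du\,dy)$.*

*Proof.* (a) Suppose first that $H$ has compact support. After a Fourier transform in $u$, we need to show that
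$$
\int_0^\infty|v|^2y^{-\beta}dy\le\frac4{(\beta-1)^2}\int_0^\infty|v'+\lambda v|^2y^{2-\beta}dy
$$
for $v\in C_c^\infty(0,\infty)$ and $\lambda\in\mathbb R$. For $\lambda\ge0$, this follows from the Cauchy–Schwarz inequality and the identity
$$
\operatorname{Re}\int(v'+\lambda v)\bar v\,y^{1-\beta}=\frac{\beta-1}2\int|v|^2y^{-\beta}+\lambda\int|v|^2y^{1-\beta}.
$$
The case $\lambda<0$ reduces to $\lambda=0$, because the last two terms in
$$
\int|v'+\lambda v|^2y^{2-\beta}=\int|v'|^2y^{2-\beta}+\lambda^2\int|v|^2y^{2-\beta}-\lambda(2-\beta)\int|v|^2y^{1-\beta}
$$
are then nonnegative.

Since the hyperbolic metric is complete, there are $\chi_n\in C_c^\infty(\mathbb H)$ with $0\le\chi_n\le1$, $\chi_n\to1$ and $\sup y|\nabla\chi_n|\to0$. For general $H$, apply (7) to $\chi_nH$ and let $n\to\infty$.

(b) For $\psi\in C_c^\infty(\mathbb H)$, part (a) with exponent $2-\beta$ gives
$$
\Big|\int k\psi\Big|^2\le\frac{16}{(1-\beta)^2}\int|k|^2y^{2-\beta}\int|\bar\partial\psi|^2y^{\beta}.
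$$
By the Hahn–Banach theorem, there is $H\in L^2(y^{-\beta})$, with the stated bound, such that $\int k\psi=-\int H\bar\partial\psi$ for all $\psi$. It is smooth by elliptic regularity.

(c) Put $\widetilde H(w)=H(\tau)/(1-w)$. The hypothesis says that $|\widetilde H|^2Y^{-1/2}(1-|w|)^{-1}$ is integrable on the disc. By Lemma A.1(a), $\int_0^{2\pi}Y(\rho e^{i\theta})^{1/2}d\theta$ is bounded uniformly in $\rho$. The Cauchy–Schwarz inequality therefore gives
$$
\int_{1/2}^1\Big(\int_0^{2\pi}|\widetilde H(\rho e^{i\theta})|\,d\theta\Big)^2\frac{d\rho}{1-\rho}<\infty .
$$
The inner integral is nondecreasing in $\rho$, so $H=0$.

The dual of $L^2(yY^{1/2})$ is $L^2(y^{-1}Y^{-1/2})$. An element of it that annihilates $\bar\partial C_c^\infty$ is holomorphic, hence zero. This proves the density. ∎

### B. The linear problem

Let $\mathcal D$ be the Hilbert space of families $g=(g_\alpha)_{\alpha\in\mathcal Q}$ of odd functions supported in $[-T,T]$, with $\|g\|^2=\sum\|g_\alpha\|^2<\infty$. For odd $f$, put $\mathcal Rf=(\mathbf 1_{[-T,T]}V_\alpha f)_{\alpha\in\mathcal Q}$.

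**Theorem II.4.** *The operator $\mathcal R:L^2_{\rm odd}(\mathbb R)\to\mathcal D$ is bounded. It is onto if $T<T_c$, injective with dense range if $T=T_c$, and bounded below if $T>T_c$.*

*Proof.* By (3) and Proposition II.2, $M_\alpha(f)\lesssim\mu_{G_f}(D_\alpha)$. The discs are disjoint, so $\mathcal R$ is bounded.

Fix a smooth $\chi$ with $\chi(y)=0$ for $y\le2$ and $\chi(y)=1$ for $y\ge3$. For $g\in\mathcal D$, define a smooth function $K^g$ which vanishes outside $\bigcup D_\alpha$ and satisfies
$$
(K^g)_\alpha=\chi(y)\,G_{g_\alpha}\quad\text{on }\{y>1\},\qquad\alpha\in\mathcal Q .
$$
Then $\bar\partial K^g$ is supported in $\{2\le Y\le3\}$, and (3) and (5) give
$$
\mu_{K^g}(\mathbb H)+\int\omega^{-2}Y^{1/2}\,d\mu'_{K^g}\lesssim\|g\|^2.\tag{8}
$$

*The case $T<T_c$.* Here $\frac12<s<1$. By (6), (8) and Lemma II.3(b), there is $H$ with $\bar\partial H=\Phi^{-1}\bar\partial K^g$ and
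$$
\int\omega^{-2}d\mu_{\Phi H}\lesssim\|g\|^2 .
$$
The function $K^g-\Phi H$ is holomorphic. Since $\omega$ is bounded, it equals $G_f$ for an odd $f$ with $\|f\|\lesssim\|g\|$.

On $\{y>3\}$ we have $G_{V_\alpha f-g_\alpha}=-(\Phi H)_\alpha$. Thus (2) and (5) show that
$$
\int_{\mathbb R}|V_\alpha f-g_\alpha|^2(x)\,|x|\int_3^\infty e^{2\pi(T^2-x^2)y}y^{-s}\,dy\,dx<\infty .
$$
The inner integral is infinite for $|x|<T$. Hence $\mathcal Rf=g$.

*The case $T>T_c$.* As $\|\mathcal Rf\|$ increases with $T$, we may assume that $T\le\frac12$, so $1<s\le2$. Let $g=\mathcal Rf$, $K=G_f-K^g$ and $H=K/\Phi$. On $\{y>3\}$ we have $K_\alpha=G_{V_\alpha f-g_\alpha}$. By (2),
$$
J_\alpha(y):=e^{2\pi T^2y}\int_{\mathbb R}|G_{V_\alpha f-g_\alpha}|^2du=2\int_{|x|>T}|V_\alpha f|^2|x|\,e^{-2\pi(x^2-T^2)y}dx .
$$
This function is nonincreasing, and $J_\alpha(3)\le\int_2^3J_\alpha\lesssim\mu_{G_f}(D_\alpha)$. So $\sum J_\alpha(3)<\infty$. For $\kappa\in\{0,\frac12\}$, (5) and (6) now give
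$$
\int_{\mathbb H}|H|^2y^{-s}Y^{-\kappa}\lesssim\mu_K(\mathbb H)+\sum_\alpha J_\alpha(3)\int_3^\infty y^{-s-\kappa}dy.\tag{9}
$$
With $\kappa=0$ the right side is finite, so Lemma II.3(a) applies. Together with (6) and (8), it yields
$$
\mu_K(\mathbb H)\lesssim\int|H|^2y^{-s}\lesssim\int\omega^{-2}d\mu'_{K^g}\lesssim\|g\|^2 .
$$
Since $G_f=K+K^g$, we obtain $\|f\|\lesssim\|\mathcal Rf\|$.

*The case $T=T_c$: injectivity.* Now $s=1$, and (9) is still valid. If $\mathcal Rf=0$, then $H=G_f/\Phi$ is holomorphic and the right side of (9) is finite for $\kappa=\frac12$. Lemma II.3(c) gives $f=0$.

*The case $T=T_c$: density of the range.* Let $g\in\mathcal D$ and $\varepsilon>0$. By (6), (8) and Lemma II.3(c), there is $H\in C_c^\infty(\mathbb H)$ such that, with $W=\Phi H$ and $K=K^g-W$,
$$
\int\omega^{-2}Y^{1/2}d\mu'_K\le\varepsilon^2.\tag{10}
$$
In particular $\mu'_K(\mathbb H)\lesssim\varepsilon^2$. Lemma II.3(b) with $\beta=\frac12$ provides $U$ with $\bar\partial U=\bar\partial K$ and $\mu_U(\mathbb H)\lesssim\varepsilon^2$. Then $K-U=G_f$ for some odd $f$. On $\{y>3\}$,
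$$
G_{V_\alpha f-g_\alpha}=-W_\alpha-U_\alpha,\qquad\bar\partial W_\alpha=-\bar\partial K_\alpha .
$$

Let $\Pi$ be the orthogonal projection of $L^2(du)$ onto the frequencies $e^{i\pi tu}$, $0<t<T^2$. It maps $G_h$ to $G_{\mathbf 1_{[-T,T]}h}$. So, by (3),
$$
\int_{-T}^T|V_\alpha f-g_\alpha|^2\lesssim\int_{y>3}|\Pi W_\alpha|^2y^{-1/2}+\mu_U(D_\alpha).\tag{11}
$$
Let $v(y)$ be the partial Fourier transform of $W_\alpha$ at such a frequency $t$. The transform of $\bar\partial W_\alpha$ is $\frac i2(v'+\pi tv)$. Since $v$ vanishes for large $y$,
$$
v(y)=-\int_y^\infty e^{\pi t(z-y)}(v'+\pi tv)(z)\,dz .
$$
As $t<T^2$ and $\int_3^\infty z^{-3/2}dz<\infty$, it follows that, for $y\ge3$,
$$
|v(y)|^2\lesssim e^{-2\pi T^2y}\int_3^\infty|v'+\pi tv|^2e^{2\pi T^2z}z^{3/2}\,dz .
$$
Integrate in $t$ and $y$, and use (5) with $6T^2=\frac12$. The first term on the right of (11) is then $\lesssim\int_{D_\alpha}\omega^{-2}Y^{1/2}d\mu'_K$. Summing over $\alpha$ and using (10), we get $\|\mathcal Rf-g\|\lesssim\varepsilon$. ∎

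### C. Application to the generalized Pauli problem

We first show that only odd functions produce square-summable data.

**Proposition II.5.** *Let $T>0$ and $\varphi\in L^2(\mathbb R)$. If $\sum_{\alpha\in\mathcal Q}M_\alpha(\varphi)<\infty$, then $\varphi$ is odd.*

*Proof.* Write $\varphi=\sum\varphi_nh_n$. Fix a real even $\psi\in C_c^\infty(-T,T)$ with integral $1$, let $\psi_R(x)=R\psi(Rx)$, and define on $\mathbb R/\pi\mathbb Z$
$$
A_R(\theta)=\int\mathcal F_\theta\varphi\cdot\psi_R=\sum_{n\text{ even}}\varphi_n\langle h_n,\psi_R\rangle e^{-in\theta}.
$$
The Hermite functions are uniformly bounded. So, as $R\to\infty$, $A_R$ tends in $L^2$ to $A=\sum\varphi_nh_n(0)e^{-in\theta}$.

Next, $nh_n=\mathcal Nh_n$ with $\mathcal N=\pi x^2-\frac1{4\pi}\partial_x^2-\frac12$, and $\|\mathcal N\psi_R\|_1\lesssim R^2$. The numbers $R^{-2}n\langle h_n,\psi_R\rangle$ are thus uniformly bounded, and they tend to $0$ for each $n$. By dominated convergence, $\|A_R'\|_2=o(R^2)$. We also have $|A_R(\alpha)|^2\lesssim R\,M_\alpha(\varphi)$ for $\alpha\in\mathcal Q_R$, because $\psi_R$ is supported in $I_\alpha$.

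Apply Minkowski's theorem to the centered rectangle with half-sides $R/\sqrt2$ in the direction $\theta$ and $\sqrt2/R$ across it. It shows that, for $R\ge2$, every $\theta$ lies within $3/(r_\alpha R)$ of some $\alpha\in\mathcal Q_R$.

Fix $\delta>0$, and let $\mathcal U_R$ be the union of the arcs of radius $3/(\delta R^2)$ centered on $\mathcal Q_R$. Its complement has measure at most $\sum_{r_\alpha\le\delta R}6/(r_\alpha R)\lesssim\delta$. The points of $\mathcal Q_R$ are $R^{-2}$-separated, so the overlap of the arcs is bounded in terms of $\delta$. Comparing $A_R$ on each arc with its value at the center, we get
$$
\int_{\mathcal U_R}|A_R|^2\le C_\delta\Big(R^{-2}\sum_{\alpha\in\mathcal Q_R}|A_R(\alpha)|^2+R^{-4}\|A'_R\|_2^2\Big)\longrightarrow0 .
$$
Hence $\|A\|_2^2\le\sup_{|E|\le C\delta}\int_E|A|^2$. Letting $\delta\to0$ gives $A=0$. Since $h_n(0)\ne0$ for even $n$, $\varphi$ is odd. ∎

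The next lemma allows us to leave out the window $I_0$.

**Lemma II.6.** *For every odd $f\in L^2(\mathbb R)$ there is an odd $f^\sharp$ such that*
$$
\|f^\sharp\|^2=\int_{\mathbb R}|f(x)|^2\frac{|x|\,dx}{\sqrt{x^2+T^2}},\qquad\|\mathcal Rf^\sharp\|^2\le\sum_{\alpha\ne0}M_\alpha(f).
$$

*Proof.* Let $f^\sharp=0$ on $[-T,T]$ and $f^\sharp(x)=\operatorname{sgn}(x)f(\sqrt{x^2-T^2})$ elsewhere. A change of variables gives the formula for the norm, so $f\mapsto f^\sharp$ is a linear contraction. It also gives $G_{f^\sharp}=e^{i\pi T^2\tau}G_f$. By Proposition II.2, $|G_{V_\alpha f^\sharp}|\le|G_{V_\alpha f}|$ pointwise.

By Lemma II.1, the contraction therefore preserves the subspace $\{f\text{ odd}:M_\alpha(f)=0\}$. The distance from $f$ to this subspace is $M_\alpha(f)^{1/2}$, so $M_\alpha(f^\sharp)\le M_\alpha(f)$. Finally, $M_0(f^\sharp)=0$. ∎

*Proof of the Main Theorem.* We begin with statement 1. If $T<T_c$, choose $T'\in(T,T_c)$. Apply Theorem II.4 with $T'$ to nonzero data that vanish on $[-T,T]$. This gives the required $\varphi$. If $T\ge T_c$, a function whose transforms vanish on all windows is odd by Proposition II.5, and hence zero by Theorem II.4.

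For an admissible family, put $g_\alpha(\xi)=\operatorname{sgn}(\xi)\,r_\alpha^{-1/2}f_\alpha(\xi/r_\alpha)$ on $[-T,T]$. Then $g\in\mathcal D$ and, for odd $\varphi$,
$$
\sum_\alpha\big\||\mathcal F_\alpha\varphi|-f_\alpha\big\|^2_{L^2(I_\alpha)}\le\|\mathcal R\varphi-g\|^2 .
$$
So Theorem II.4 gives the sufficiency in statements 2 and 3.

For the necessity, take $f_0=1$ on $[-T,T]$ and $f_\alpha=0$ for $\alpha\neq0$. If $T\ge T_c$, an exact solution $\varphi$ is odd and satisfies $\mathcal R\varphi^\sharp=0$. Then $\varphi^\sharp=0$, hence $\varphi=0$, which is absurd.

If $T>T_c$, suppose that $\varphi^{(n)}$ are approximate solutions with finite errors tending to $0$. They are odd, and $\|(\varphi^{(n)})^\sharp\|\lesssim\|\mathcal R(\varphi^{(n)})^\sharp\|\to0$. But $|\varphi^{(n)}|\to1$ in $L^2(-T,T)$, which contradicts the norm formula of Lemma II.6.

For $T>T_c$, the inequality in statement 4 follows from Proposition II.5 and Theorem II.4. For $T<T_c$, it fails by statement 1. If it held for $T=T_c$, the range of $\mathcal R$ would be closed as well as dense. Then $\mathcal R$ would be onto, contradicting statement 2. ∎

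**Remark.** For $T<T_c$ there is an explicit example in statement 1. Write $\prod_{k\ge1}(1-z^k)^{12T^2}=\sum_{n\ge0}d_nz^n$ and set
$$
\varphi(x)=\operatorname{sgn}(x)\sum_{n\ge0:\ T^2+2n<x^2}d_n\,e^{-\pi(x^2-T^2-2n)} .
$$
Then $G_\varphi=\Phi/(\pi(1-i\tau))$. Since $|\Phi|\lesssim y^{-3T^2}$ and $s<1$, the first integral in (3) is finite, so $\varphi\in L^2$. Proposition II.2 and the invariance of $\omega$ give $G_{V_\alpha\varphi}(iy)=O(e^{-\pi T^2y})$ for each $\alpha$. Lemma II.1 then gives all the gaps.

**Remark.** Adding this example to any function changes none of the data. So for $T<T_c$ the windows do not determine a function, even if the phases are measured. For $T\ge T_c$ they do when the phases are known. We do not know whether the moduli alone then determine it up to a constant factor.

## III. The energy of finitely many gaps

**Theorem III.1.** *Let $T>0$, $R\ge2$ and $\Theta=R^{-12T^2}\int_{R^{-2}}^1t^{-1/2-6T^2}dt$. Then $E_R(T)\asymp R/\Theta$.*

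The quantity $\Theta$ has order $R^{-12T^2}$, $R^{-1}\log R$ or $R^{-1}$ according as $T<T_c$, $T=T_c$ or $T>T_c$. So the theorem is exactly (1).

*Proof.* The even and odd parts of $\varphi$ inherit its gaps, and their energies add. We may thus assume that $\varphi$ has parity $\nu\in\{0,1\}$. Define on the unit disc
$$
B(w)=(1-w)^{-\nu-1/2}\int_{\mathbb R}\varphi(x)\,x^\nu\exp\Big(-\pi x^2\frac{1+w}{1-w}\Big)dx=\sum_{m\ge0}b_mw^m .
$$
By the generating function of the Laguerre polynomials $L_m^{(\nu-1/2)}$, we have $b_m=\kappa_m\varphi_{2m+\nu}$, where $\kappa_m$ is real and
$$
\kappa_m^2=(2\pi)^{-\nu-1/2}\,\Gamma(m+\nu+\tfrac12)/m!\asymp(m+1)^{\nu-1/2}.
$$
Write $\|B\|_\sigma^2=\sum(m+1)^\sigma|b_m|^2$. Since the energy equals $\frac1\pi\sum(n+\frac12)|\varphi_n|^2$,
$$
\|\varphi\|^2\asymp\|B\|^2_{1/2-\nu},\qquad\|x\varphi\|^2+\|\xi\widehat\varphi\|^2\asymp\|B\|^2_{3/2-\nu}.\tag{12}
$$

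Put
$$
P_\alpha(w)=\frac{\zeta_\alpha+w}{\zeta_\alpha-w},\qquad S_\alpha=\exp(-\pi T^2r_\alpha^{-2}P_\alpha),\qquad S=\prod_{\alpha\in\mathcal Q_R}S_\alpha .
$$
By (4),
$$
|S|=\exp\Big(-\pi T^2\sum_{\alpha\in\mathcal Q_R}y_\alpha\Big).\tag{13}
$$

We claim that a function of finite energy has the required gaps if and only if the inner function $S$ divides $B$ in the Hardy space $H^2$. Indeed, $B\in H^2$ by (12), and replacing $\varphi$ by $\mathcal F_\alpha\varphi$ replaces $B(w)$ by $e^{-i\nu\alpha}B(\zeta_\alpha w)$. By Lemma II.1, the gap at $\alpha$ is equivalent to
$$
B(\rho\zeta_\alpha)=O\big((1-\rho)^{-N}S_\alpha(\rho\zeta_\alpha)\big)\quad\text{as }\rho\to1,\text{ for some }N.
$$
On the other hand, $B(\zeta_\alpha w)/(\tau+i)=\int_0^\infty g(t)e^{i\pi\tau t}dt$ for some $g\in L^2$. By the same lemma, the above decay is equivalent to $g=0$ on $(0,T^2/r_\alpha^2)$, that is, to $B/S_\alpha\in H^2$. The $S_\alpha$ are pairwise coprime, which proves the claim.

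*Lower bound.* If $B/S\in H^2$, then $\|B/S\|_0=\|B\|_0$. By (13) and Lemma A.1(b), $|S(w)|^2\lesssim(R^2(1-|w|))^{-6T^2}$. Integrating $|B|^2$ over the circle of radius $1-1/(2M)$, we get
$$
\sum_{m+1\le M}|b_m|^2\lesssim(M/R^2)^{6T^2}\|B\|_0^2\tag{14}
$$
for $M\ge1$. For $0<M<1$ the sum is empty.

Take $M=\delta R^2$ with $\delta$ small. At least half of $\|B\|_0^2$ then comes from $m+1>\delta R^2$, so
$$
\|B\|^2_{1/2}\gtrsim R\,\|B\|_0^2.\tag{15}
$$
Next, use (14) on dyadic blocks up to $R^2$, and bound the weight $(m+1)^{-1/2}$ by $R^{-1}\lesssim\Theta$ beyond. This gives $\|B\|^2_{-1/2}\lesssim\Theta\|B\|_0^2$. By (12) and (15), an odd unit vector with the gaps has energy $\gtrsim R/\Theta$.

For even $\varphi$, Hölder's inequality gives $\|B\|_{1/2}^3\le\|B\|_0^2\,\|B\|_{3/2}$. With (15), we obtain $\|B\|^2_{3/2}\gtrsim R^2\|B\|^2_{1/2}$. The energy is then $\gtrsim R^2\gtrsim R/\Theta$.

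*Upper bound.* We smooth $S$ at its singular points. Let $\delta_\alpha=1/(r_\alpha R)$ and
$$
\Omega=\prod_{\alpha\in\mathcal Q_R}(1+\delta_\alpha P_\alpha)^{-2},\qquad B=S\,\Omega .
$$
Since $\operatorname{Re}P_\alpha>0$, we have $|\Omega|\le1$. Since $\sum_{\mathcal Q_R}1/r_\alpha\lesssim R$, we have $\Omega(0)\gtrsim1$.

The function $B$ is the product of the factors $\Psi_\alpha(P_\alpha)$, where $\Psi_\alpha(z)=e^{-\pi T^2z/r_\alpha^2}(1+\delta_\alpha z)^{-2}$. Each factor has modulus at most $1$. Each has a bounded derivative, because $|P'_\alpha|=|1+P_\alpha|^2/2$. As $P_\alpha$ maps the unit circle minus $\zeta_\alpha$ bijectively onto $i\mathbb R$,
$$
\sum_m m|b_m|^2\le\frac1{2\pi}\int_0^{2\pi}|B'(e^{i\theta})|\,d\theta\le\frac1{2\pi}\sum_{\alpha\in\mathcal Q_R}\int_{\mathbb R}|\Psi_\alpha'(it)|\,dt\lesssim\sum_{\alpha\in\mathcal Q_R}\Big(\frac1{r_\alpha^2\delta_\alpha}+1\Big)\lesssim R^2 .
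$$
Hence $\|B\|^2_{1/2}\le\|B\|_0\|B\|_1\lesssim R$.

Now let $R^{-2}\le1-\rho\le\frac12$. By Lemma A.1(a), $Y(\rho e^{i\theta})\lesssim1$ outside a set of $\theta$ of measure $\pi/2$. The function $-\log|\Omega|$ is positive and harmonic with bounded mean, so $|\Omega(\rho e^{i\theta})|\gtrsim1$ outside another such set. On the rest of the circle, (13) and Lemma A.1(c) give $|B|^2\gtrsim(R^2(1-\rho))^{-6T^2}$. Therefore
$$
\|B\|^2_{-1/2}\asymp\int_0^1\!\!\int_0^{2\pi}|B(\rho e^{i\theta})|^2(1-\rho)^{-1/2}\,d\theta\,d\rho\gtrsim\Theta .
$$
The odd function associated with $B$ has the required gaps. By (12), its energy after normalization is $\lesssim R/\Theta$. ∎

## Appendix A. The sum of the heights $y_\alpha$

**Lemma A.1.** *Let $w=\rho e^{i\theta}$ with $0\le\rho<1$, let $R\ge2$ and $A\ge1$, and put $X=R^2(1-\rho)$. There are an absolute constant $C$, and a constant $C_A$ depending only on $A$, such that:*

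(a) *the set of $\theta\in[0,2\pi)$ with $Y(w)>A$ has measure at most $C/A$;*

(b) *$\sum_{\alpha\in\mathcal Q_R}y_\alpha(w)\ge\frac3\pi\log X-C$;*

(c) *if $X\ge1$ and $Y(w)\le A$, then $\sum_{\alpha\in\mathcal Q_R}y_\alpha(w)\le\frac3\pi\log X+C_A$.*

*Proof.* (a) By (4), $y_\alpha>A$ implies $r_\alpha^2|\zeta_\alpha-w|^2<2(1-\rho)/A$. This forces $r_\alpha<r_*:=(2/(A(1-\rho)))^{1/2}$. It also confines $\theta$ to an arc of length $\lesssim r_\alpha^{-1}((1-\rho)/A)^{1/2}$. Summing these lengths with $\sum_{r_\alpha<r_*}1/r_\alpha\lesssim r_*$ gives (a).

For (b) and (c), consider the real-linear map $z\mapsto(\bar z-zw)/\sqrt{1-\rho^2}$. It sends $\mathbb Z+i\mathbb Z$ to a lattice $\Lambda$ of covolume $1$. If $v_\alpha$ is the image of $p+iq$, the vectors $\pm v_\alpha$ are the primitive vectors of $\Lambda$, and $y_\alpha=|v_\alpha|^{-2}$ by (4). The shortest vector has length $\lambda=Y^{-1/2}$, with $\lambda^2\le2/\sqrt3$. The disc $|z|\le R$ is sent to an ellipse whose minor semi-axis $t_1$ satisfies $t_1^2=X/(1+\rho)$.

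The number $N(t)$ of nonzero vectors of length at most $t$ is $\pi t^2+O(t/\lambda)$. For $t<1/\lambda$, this holds because they are all multiples of a shortest vector. For $t\ge1/\lambda$, it holds because $\Lambda$ has a rectangular fundamental domain with sides $\lambda$ and $1/\lambda$. By Möbius inversion, for $t\ge\lambda$,
$$
N^*(t):=\#\{\alpha\in\mathcal Q:|v_\alpha|\le t\}=\frac12\sum_{d\le t/\lambda}\mu(d)N(t/d)=\frac3\pi t^2+O\Big(\frac t\lambda\log\Big(2+\frac t\lambda\Big)\Big).\tag{16}
$$

(b) We may assume that $X\ge4$, so that $t_1>\lambda$. Let $t_0=2\lambda^{-2}$, which is at least $\lambda$. If $t_0\le t_1$, set one shortest vector aside and use (16) for the others:
$$
\sum_{\alpha\in\mathcal Q_R}y_\alpha\ge\lambda^{-2}+\int_{t_0}^{t_1}(N^*(t)-1)\frac{2\,dt}{t^3}\ge\lambda^{-2}+\frac6\pi\log\frac{t_1}{t_0}-C .
$$
Here the error in (16) contributes $O(\lambda\log(2+\lambda^{-3}))=O(1)$. If $t_0>t_1$, the same lower bound follows from the shortest vector alone. Since $\lambda^{-2}-\frac6\pi\log(2\lambda^{-2})$ is bounded below, (b) follows.

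(c) Now $\lambda\ge A^{-1/2}$ and $t_1^2\ge\frac12$. By (16) and partial summation, the vectors with $|v_\alpha|\le t_1$ contribute at most $\frac6\pi\log t_1+C_A$. The other vectors in the ellipse are $\lambda$-separated and lie in a strip of width $2t_1$. So at most $C_A2^jt_1^2$ of them satisfy $2^jt_1<|v_\alpha|\le2^{j+1}t_1$, and these contribute at most $C_A2^{-j}$. Summing over $j\ge0$ proves (c). ∎
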